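\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\PP}{\boldsymbol{P}}
\newcommand{\EE}{\boldsymbol{E}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oH}{\overline{H}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\Large A Short Proof of the Tail Asymptotics of the}
\vskip .3cm
\centerline{\Large Norm of Elliptical Random Vectors}
\vskip .6cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 1cm

\noindent{\bf Abstract:} Let $\X=AR\U$ be an elliptical random vector in $\R^d$, $d\ge2$, with $A\ne0$ and with radius $R$ in the Gumbel or the Weibull max-domain of attraction. We give a short, self-contained proof of Hashorva's asymptotic formulae for $\PP\{\norm{\X}>u\}$. It uses one Beta factorisation and a doubling inequality, which is read off from the definition of the Gumbel domain. The same argument gives the asymptotics of the density of $\norm{\X}$ under a condition on the eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$ of $AA^\top$: $\lambda_{d-1}<\lambda_1$ if $R$ is bounded, and $\lambda_{d-1}<\lambda_2$ or $\lambda_{d-1}=0$ if it is not. The original statement has no such condition. We show that whenever the condition fails, the density assertion is false for some radius.

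\medskip
\noindent{\it Key words and phrases: Elliptical distribution; Gumbel max-domain of attraction; Weibull max-domain of attraction; Tail approximation; Density asymptotics; Doubling inequality.}

\section{Introduction}

Consider a centred Gaussian vector $\X$ in $\R^d$, $d\ge2$, whose covariance matrix $\Sigma\neq0$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$, the largest with multiplicity $m$. H\"usler et al.\ (2002) proved that
\begin{equation}\label{gauss}
\PP\{\norm{\X}>u\sqrt{\lambda_1}\}\sim C_*\frac{2^{1-m/2}}{\Gamma(m/2)}\,u^{m-2}e^{-u^2/2},\quad u\to\infty,
\qquad C_*:=\prod_{j=m+1}^d\Bigl(1-\frac{\lambda_j}{\lambda_1}\Bigr)^{-1/2}.
\end{equation}
Here $\norm{\cdot}$ is the Euclidean norm, an empty product equals 1, and $\sim$ means that the ratio tends to 1.

Hashorva (2010, Theorems 3.1 and 3.6) extended \eqref{gauss} to elliptical vectors
\begin{equation}\label{rep}
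\X=AR\U,\qquad AA^\top=\Sigma,
\end{equation}
where $\U$ is uniform on the unit sphere and the independent radius $R>0$ is in the Gumbel or the Weibull max-domain of attraction. His proof adds the eigenvalues one at a time, using two theorems on products with Beta variables.

Other routes have been found since. One may determine the tail of $\norm{A\U}$ and then apply the product theorem of Hashorva et al.\ (2010, Theorem 3.1). Hashorva (2015) does this for Dirichlet vectors, by induction over the coordinates; see Hashorva et al.\ (2015) for more general homogeneous functions. The most direct proof we know is that of Demichel et al.\ (2014, Theorem 2.1). It gives the tail, together with a conditional limit law, for invertible $A$ and unbounded $R$ in the Gumbel domain. It is a Laplace-type argument in $\R^{d-m}$, which rests on locally uniform convergence and on a polynomial bound for the excess distribution of $R$, quoted from Foug\`eres and Soulier (2010, Lemma 5.1).

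We keep the separation of angle and radius that is common to these works, and reduce each part to a few lines. The variable $1-\norm{A\U}^2/\lambda_1$ is a Beta variable times an independent factor bounded away from 0. This gives its density at once, and $C_*$ appears as the volume ratio of an ellipsoid. The polynomial bound follows from the defining limit of the Gumbel domain at three points, by monotonicity alone. No induction over eigenvalues, product theorem, integral representation of the tail or self-neglecting property is needed. One limit lemma then covers both domains, finite and infinite endpoints, and singular $A$. It applies to the density as well as to the tail.

The tail formulae are proved in their full generality. The density assertions of Hashorva (2010) cannot be, because they are false for certain $\Sigma$. We prove them under condition \eqref{cond} below, and show that this condition describes exactly those $\Sigma$ for which they hold for every admissible radius.

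Section 2 fixes the notation, Section 3 states the results, and Section 4 contains the proofs.

\section{Preliminaries}

Throughout, $\X$ is given by \eqref{rep} with a real $d\times d$ matrix $A\ne0$, $d\ge2$. The radius has distribution function $F$, with $F(0)=0$, survivor function $\oF=1-F$ and upper endpoint $x_F\in\{1,\infty\}$; any other finite endpoint can be scaled to 1. We denote by $H$ the distribution function of $\norm{\X}/\sqrt{\lambda_1}$, and put
$$k:=d-m,\qquad \theta_j:=1-\lambda_j/\lambda_1\in[0,1].$$
The matrices $A^\top A$ and $\Sigma$ have the same eigenvalues, and the law of $\U$ is rotation invariant. Hence $H$ is the distribution function of
\begin{equation}\label{D}
R\sqrt{1-D},\qquad D:=\sum_{j=1}^d\theta_jU_j^2=\sum_{j=m+1}^d\theta_jU_j^2 .
\end{equation}

We use one standard property of $\U$ (Cambanis et al.\ (1981), Lemma 2), which is seen by writing $\U$ as a normalised standard Gaussian vector. If $I,J$ are non-empty sets partitioning $\{1,\ldots,d\}$, then the subvectors $\U_I,\U_J$ satisfy
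\begin{equation}\label{split}
\norm{\U_I}^2,\quad \U_I/\norm{\U_I},\quad \U_J/\norm{\U_J}\quad\text{are independent.}
\end{equation}
The first of these has the law $Beta(|I|/2,|J|/2)$, and the other two are uniform on their unit spheres.

The Gumbel max-domain of attraction with positive scaling function $w$, written $F\in MDA(\Lambda,w)$, is defined by
\begin{equation}\label{gum}
\lim_{u\uparrow x_F}\frac{\oF(u+x/w(u))}{\oF(u)}=e^{-x},\qquad x\in\R.
\end{equation}
The Weibull max-domain of attraction with index $\gamma\in(0,\infty)$ is defined by $x_F=1$ and
\begin{equation}\label{wei}
\lim_{s\downarrow0}\frac{\oF(1-xs)}{\oF(1-s)}=x^\gamma,\qquad x>0.
\end{equation}
See Resnick (2008) for background. To treat both together, set $a(u):=1/w(u)$ in the first case and $a(u):=1-u$ in the second. Write $\PP_u,\EE_u$ for probability and expectation given $R>u$. Then \eqref{gum} and \eqref{wei} each imply that, under $\PP_u$,
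\begin{equation}\label{Z}
Z_u:=\frac{R-u}{a(u)}\ \stackrel{d}{\to}\ Z,\qquad u\uparrow x_F,
\end{equation}
where $Z$ is unit exponential or $Beta(1,\gamma)$, respectively. For $p\ge0$ the moment $\mu_p:=\EE\{Z^p\}$ equals
\begin{equation}\label{mu}
\Gamma(p+1)\quad\text{(Gumbel)},\qquad \frac{\Gamma(p+1)\Gamma(\gamma+1)}{\Gamma(p+\gamma+1)}\quad\text{(Weibull)}.
\end{equation}

\section{Main Results}

The tail formulae below hold for every $\Sigma\neq 0$. For the density formulae we need
\begin{equation}\label{cond}
\begin{cases}
\lambda_{d-1}<\lambda_1 &\text{if } x_F=1,\\
\lambda_{d-1}<\lambda_2\ \text{ or }\ \lambda_{d-1}=0 &\text{if } x_F=\infty.
\end{cases}
\end{equation}
The first line says that $k\ge2$. The second says that $k\ge 2$ and excludes in addition the spectra $\lambda_1>\lambda_2=\cdots=\lambda_{d-1}>0$.

\subsection{Asymptotics in the Gumbel Model}

\begin{theo}\label{thG}
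If $F\in MDA(\Lambda,w)$, then
\begin{equation}\label{tailG}
\PP\{\norm{\X}>u\sqrt{\lambda_1}\}\sim C_*\frac{\Gamma(d/2)}{\Gamma(m/2)}\Bigl(\frac{2}{uw(u)}\Bigr)^{(d-m)/2}\oF(u),\qquad u\uparrow x_F.
\end{equation}
If $m<d$, then $H$ has a density $h$ which is positive near $x_F$. If \eqref{cond} holds, then $h$ can be chosen so that
\begin{equation}\label{denG}
h(u)\sim w(u)\oH(u),\qquad u\uparrow x_F.
\end{equation}
\end{theo}

\begin{remark}\label{rem}
1. Densities refer to $\norm{\X}/\sqrt{\lambda_1}$; the density formulae of Hashorva (2010) have to be read with $\lambda_1=1$. Positivity on all of $(0,x_F)$ fails if $\lambda_d>0$ and $R$ is bounded away from 0.

2. For regular radii, \eqref{denG} holds for every $\Sigma\ne0$. Suppose that $F$ has a density $f\sim w\oF$, and that $uf(u)\sim\oF_*(u)$ for some $F_*\in MDA(\Lambda,w)$ with $F_*(0)=0$ and endpoint $x_F$. With $S:=\sqrt{1-D}\in(0,1]$ we have
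$$uh(u)=\EE\{(u/S)f(u/S)\}\sim\EE\{\oF_*(u/S)\}\sim\oF_*(u)\oH(u)/\oF(u),$$
where the last step is \eqref{tailG} for $F_*$ and for $F$. Hence $h/\oH\sim f/\oF\sim w$.
\end{remark}

\noindent{\bf Example 1.} (Gaussian vectors) Here $w(u)=u$ and $\oF(u)\sim 2^{1-d/2}u^{d-2}e^{-u^2/2}/\Gamma(d/2)$, so \eqref{tailG} is \eqref{gauss}. The second part of Remark \ref{rem} applies and gives \eqref{denG}.

\medskip
\noindent{\bf Example 2.} (Atoms) Let $d=2$ and $\Sigma=\mathrm{diag}(1,0)$. Then
$$h(u)=\frac2\pi\int_{(u,\infty)}\frac{dF(r)}{\sqrt{r^2-u^2}},$$
which tends to infinity as $u$ increases to an atom of $F$. Condition \eqref{gum} allows atoms accumulating at $x_F$ (see the proof of Proposition \ref{sharp}), and then \eqref{denG} fails.

\subsection{Asymptotics in the Weibull Model}

\begin{theo}\label{thW}
If $x_F=1$ and \eqref{wei} holds, then as $s\downarrow0$
\begin{equation}\label{tailW}
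\PP\{\norm{\X}>(1-s)\sqrt{\lambda_1}\}\sim C_*\frac{\Gamma(\gamma+1)}{\Gamma(\gamma+1+(d-m)/2)}\frac{\Gamma(d/2)}{\Gamma(m/2)}(2s)^{(d-m)/2}\oF(1-s).
\end{equation}
If $m<d$, then $H$ has a density $h$ which is positive near 1. If $m\le d-2$, then $h$ can be chosen so that
\begin{equation}\label{denW}
h(1-s)\sim\bigl(\gamma+(d-m)/2\bigr)\oH(1-s)/s,\qquad s\downarrow0.
\end{equation}
\end{theo}

In neither model can the condition on the eigenvalues be weakened.

\begin{prop}\label{sharp}
Fix $\Sigma\ne0$ and either the Gumbel model with $x_F\in\{1,\infty\}$ or the Weibull model with index $\gamma$. If \eqref{cond} fails, then there is an $F$ in this model for which $H$ has no density satisfying \eqref{denG} or \eqref{denW}, respectively.
\end{prop}

\section{Related Results and Proofs}

The conclusions of the first lemma are known; see Foug\`eres and Soulier (2010, Lemma 5.1), and for related bounds and moment convergence Davis and Resnick (1988) and Balkema and de Haan (1974). Iterating a doubling inequality is also a familiar device, for instance from Potter's bounds. The point here is that such an inequality can be read off from \eqref{gum}.

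\begin{lem}\label{dbl}
Under \eqref{gum} or \eqref{wei}, $a(u)/u\to0$ and every positive moment of $Z_u$ under $\PP_u$ stays bounded as $u\uparrow x_F$.
\end{lem}

\noindent{\bf Proof:} Under \eqref{wei} this is clear, since $a(u)=1-u$ and $Z_u\le1$. Assume \eqref{gum}. For each $x>0$ we have $\oF(u-2xa(u))/\oF(u-xa(u))\to e^x>1$. So eventually $\oF(u-xa(u))<1$, which forces $xa(u)<u$. Thus $a(u)/u\to0$.

Fix $p>0$. Since $2<e<3<e^2$, there is $u_0<x_F$ such that for all $v\in[u_0,x_F)$
$$\oF(v-pa(v))<3^p\,\oF(v),\qquad \oF(v+2pa(v))\le3^{-p}\,\oF(v),\qquad \oF(v+pa(v))\le2^{-p}\,\oF(v).$$
Let $u\in[u_0,x_F)$, $x\ge2p$ and $v:=u+xa(u)$. If $v<x_F$, the first inequality at $v$ and the second at $u$ give
$$\oF(v-pa(v))<3^p\,\oF(v)\le\oF(u).$$
By monotonicity $v-pa(v)>u$, that is, $xa(u)>pa(v)$. The third inequality now yields
$$\oF(u+2xa(u))=\oF(v+xa(u))\le2^{-p}\,\oF(u+xa(u)),$$
and this is trivially true if $v\ge x_F$. So $x^p\PP_u\{Z_u>x\}$ does not increase when $x\ge2p$ is doubled. It is at most $(4p)^p$ for $0<x\le4p$, and therefore for all $x>0$. As $p$ is arbitrary, the lemma follows. \QED

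On the event $R>u$ put $T_u:=1-u^2/R^2\in(0,1)$, and let $\ve=\ve(u):=2a(u)/u$.

\begin{lem}\label{tr}
Assume \eqref{gum} or \eqref{wei}. Let $\varphi\ge0$ be measurable on $(0,1)$, with $\varphi(t)\sim ct^p$ as $t\downarrow0$ for some $c>0$, $p\ge0$. If $x_F=\infty$, assume also that $\varphi$ is bounded. Then
$$\EE_u\{\varphi(T_u)\}\sim c\,\mu_p\,\ve^p,\qquad u\uparrow x_F.$$
\end{lem}

\noindent{\bf Proof:} We have $T_u=1-(1+\ve Z_u/2)^{-2}\le\ve Z_u$ and $\ve\to0$. By \eqref{Z}, $T_u\to0$ in probability and $T_u/\ve\stackrel{d}{\to}Z$, so that $\varphi(T_u)/\ve^p\stackrel{d}{\to}cZ^p$. For $u$ near $x_F$ we have $\varphi(T_u)\le CT_u^p$ with a constant $C$: if $x_F=\infty$ because $\varphi$ is bounded, and if $x_F=1$ because $T_u\le1-u^2$. Hence $\varphi(T_u)/\ve^p\le CZ_u^p$. These variables are uniformly integrable by Lemma \ref{dbl}, so the means converge. \QED

\noindent\textsc{Proof of Theorems \ref{thG} and \ref{thW}.} If $m=d$, then $H=F$ and both tail formulae are identities. Let $m<d$.

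\smallskip
{\it The tail.} By \eqref{split} with $I=\{m+1,\ldots,d\}$ we have $D=B\Theta$. Here $B$ has the law $Beta(k/2,m/2)$ and is independent of
$$\Theta:=\sum_{j>m}\theta_j\xi_j^2\in[\theta_{m+1},1],$$
where $\boldsymbol{\xi}=(\xi_{m+1},\ldots,\xi_d)$ is uniform on the unit sphere of $\R^k$. The ellipsoid $\{\sum_{j>m}\theta_jy_j^2\le1\}$ has radius $\Theta^{-1/2}$ in direction $\boldsymbol{\xi}$, and its semi-axes are $\theta_j^{-1/2}$. Computing in these two ways its volume relative to the unit ball gives $\EE\{\Theta^{-k/2}\}=C_*$. With $\kappa:=\Gamma(d/2)/(\Gamma(k/2)\Gamma(m/2))$, the density of $D$ on $(0,1)$ is therefore
\begin{equation}\label{g}
g(t)=\kappa\,t^{k/2-1}\,\EE\bigl\{\Theta^{-k/2}(1-t/\Theta)^{m/2-1};\,\Theta>t\bigr\}\sim\kappa C_*t^{k/2-1},\qquad t\downarrow0,
\end{equation}
the limit being justified by $\Theta\ge\theta_{m+1}>0$. So the distribution function $G$ of $D$ satisfies $G(t)\sim(2/k)\kappa C_*t^{k/2}$.

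The event $R\sqrt{1-D}>u$ is the event $\{R>u,\ D<T_u\}$. Hence Lemma \ref{tr} with $\varphi=G$ gives
\begin{equation}\label{tail}
\oH(u)=\oF(u)\,\EE_u\{G(T_u)\}\sim C_*\frac{\Gamma(d/2)}{\Gamma(m/2)}\,\frac{\mu_{k/2}}{\Gamma(k/2+1)}\,\ve^{k/2}\,\oF(u).
\end{equation}
By \eqref{mu} this is \eqref{tailG} in the Gumbel case, where $\ve=2/(uw(u))$, and \eqref{tailW} in the Weibull case, where $\ve\sim2(1-u)$.

\smallskip
{\it The density.} Given $R=r$, the variable in \eqref{D} has density $(2u/r^2)g(1-u^2/r^2)$ at $u\in(0,r)$. Thus $H$ has the density
\begin{equation}\label{h}
h(u)=\frac2u\,\oF(u)\,\EE_u\{(1-T_u)g(T_u)\},\qquad 0<u<x_F.
\end{equation}
It is positive near $x_F$, since $g>0$ near 0 and $T_u\to0$ in probability. Now assume \eqref{cond}, so that $k\ge2$. Lemma \ref{tr} with $\varphi(t)=(1-t)g(t)$ and $p=k/2-1$, together with \eqref{tail}, gives
$$\frac{h(u)}{\oH(u)}\sim\frac{k\,\mu_{k/2-1}}{2\mu_{k/2}}\,\frac1{a(u)}.$$
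By \eqref{mu} the constant is 1 in the Gumbel case and $\gamma+k/2$ in the Weibull case, as claimed.

It remains to check that $(1-t)g(t)$ is bounded when $x_F=\infty$. Note that $d\ge3$. Apply \eqref{split} with $I=\{i,i+1\}$ to write $D=\alpha+W(\beta-\alpha)$. Here $\alpha\in[\theta_i,\theta_{i+1}]$, and $W=\norm{\U_J}^2$ is independent of $(\alpha,\beta)$, with density $\nu y^{\nu-1}$ on $(0,1)$, $\nu:=d/2-1$. If $\alpha=\beta$, then $D\in[\theta_i,\theta_{i+1}]$. If $\alpha\ne\beta$, then the conditional density of $D$ at $t=\alpha+y(\beta-\alpha)$, $0<y<1$, is $\nu y^\nu/|t-\alpha|\le\nu/|t-\alpha|$. Consequently
$$g(t)\le\nu/\mathrm{dist}(t,[\theta_i,\theta_{i+1}])\qquad\text{for almost all } t\notin[\theta_i,\theta_{i+1}].$$
If $\lambda_{d-1}<\lambda_2$, the intervals for $i=1$ and $i=d-1$ are disjoint, so $g$ is essentially bounded. If $\lambda_{d-1}=0$, the interval for $i=d-1$ is $\{1\}$, so $(1-t)g(t)\le\nu$ almost everywhere. By \eqref{g}, $g$ is bounded near 0. We may thus obtain a bound valid everywhere by changing $g$ on a null set away from 0, and \eqref{h} remains a density of $H$. \QED

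\noindent\textsc{Proof of Proposition \ref{sharp}.} According to the model, let $\oF_0(u)$ be $e^{-u}$, $e^{-u/(1-u)}$ or $(1-u)^\gamma$, for which $a(u)$ is $1$, $(1-u)^2$ or $1-u$. Choose $0<r_n\uparrow x_F$ strictly increasing. Add to $F_0$ an atom of mass $2^{-n}\oF_0(r_n)$ at each $r_n$, and normalise to get $F$. The added mass above $u$ is at most $\oF_0(u)\sum_{r_n>u}2^{-n}=o(\oF_0(u))$. Hence $F$ belongs to the same model, with the same function $a$.

If $m=d$, then $H=F$ has no density. Let $m<d$. We claim that $g(t)\to\infty$ as $t$ approaches some $t_0\in[0,1)$ from one side, with $t_0=0$ if $x_F=1$. For $k=1$ this holds with $t_0=0$, by \eqref{g}. For $k\ge2$, the failure of \eqref{cond} means that $x_F=\infty$, $m=1$ and $\theta_2=\cdots=\theta_{d-1}=:t_0\in(0,1)$. Then $t_0\le\Theta\le\min(1,t_0+\xi_d^2)$, and \eqref{g} gives
$$g(t)\ge\kappa\,t^{k/2-1}\,\EE\{(t_0-t+\xi_d^2)^{-1/2}\}\to\infty,\qquad t\uparrow t_0,$$
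because $\xi_d^2$ has the law $Beta(1/2,(k-1)/2)$ and so $\EE\{1/|\xi_d|\}=\infty$. This proves the claim.

By \eqref{h}, $h(u)\ge\PP\{R=r_n\}(2u/r_n^2)g(1-u^2/r_n^2)$ for $u<r_n$. Hence every density of $H$ is unbounded in every neighbourhood of $u_n:=r_n\sqrt{1-t_0}$. Since $u_n\uparrow x_F$ and $\oH/a$ is bounded near each $u_n$, neither \eqref{denG} nor \eqref{denW} can hold. \QED

\end{document}
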